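# Hitting scenarios for Brown–Resnick random fields observed through their order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional law of a max-stable random field is a mixture over hitting scenarios, which record the sites whose maxima come from the same storm. We study Brown–Resnick fields in dimension $d\ge2$ when the $r$ largest storm values are observed, without labels, throughout a cube. For the variogram $|h|^\alpha$, $0<\alpha<2$, the conditional law of the hitting scenario is almost surely finitely supported if and only if $r\ge 2d/\alpha$. It is almost surely discrete if and only if $r\ge 2d/\alpha-1$. For Hölder variograms satisfying a spectral condition, which is automatic under isotropy, the full sequence of order statistics determines every storm on the cube. Prediction then reduces to kriging each storm, and an algorithm of nearly linear cost traces the storms consistently from gridded data. The proofs rest on a theorem about the underlying Gaussian fields: almost every level set determines, up to one global reversal, where the field lies above that level.

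## 1 Introduction

### 1.1 Motivation

A max-stable random field is the pointwise maximum of a Poisson family of random functions, often called *storms*. To predict it, one has to decide which observed maxima were produced by the same storm. This partition of the sites is the *hitting scenario*.

Wang and Stoev [19] introduced hitting scenarios for max-linear models. Listing them appears to require solving a set-covering problem. They proved, however, that with probability one the data split the sites into classes, each hit by a single storm, and this gave a fast exact sampler. They left the spectrally continuous case open.

Dombry and Eyi-Minko [6] then found the conditional law given finitely many sites for general continuous models; see also Oesting and Schlather [14]. For Brown–Resnick fields the simplification of [19] is lost. If the Gaussian increments are nondegenerate, every partition of the sites has positive weight, and Dombry, Eyi-Minko and Ribatet [7] explore the partitions by Gibbs sampling. In likelihood inference, Stephenson and Tawn [17] avoid the sum by supplying the dates of the maxima, that is, the labels themselves.

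We ask how much *unlabelled* information restores the simplification. At every site of a cube we observe the $r$ largest storm values, a spatial version of the classical $r$-largest scheme [16]. In dimension $d\ge2$ we obtain three answers.

- For the variogram $|h|^\alpha$, $0<\alpha<2$, we find exactly which $r$ leave finitely many scenarios, and which leave countably many (Theorem 2). The maximum alone is never enough for either.
- Under Assumption A below, all the order statistics together determine the storms, and the predictive law is an explicit product (Theorem 1).
- Under the same assumption, connected-component searches on a grid recover the storms consistently, without knowledge of the variogram (Theorem 4).

The difficulty is to decide whether two storms cross or bounce where they meet. Rough storms have no derivatives to follow, and they meet on a fractal set. The main idea is to use topology. We show that the difference of two storms has only finitely many large nodal domains. When $d\ge2$, only large domains can separate two given sites, and their signs are forced to alternate (Theorem 3). This contrasts with the planar Gaussian free field, whose excursions carry independent signs [1].

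The closest earlier work on densely observed fields is that of Dombry and Kabluchko [8], who study the tessellation into storm cells, and of Robert [15] and Chenavier and Robert [4]. The last two papers show that local times on cell boundaries appear in limit theorems for increments. We borrow that idea in Lemma 8.

We do not compute the weights of the scenarios for finite $r$, and we give no rate of convergence for the algorithm.

### 1.2 Brown–Resnick Fields: a Brief Review

Throughout, $d\ge2$ and $W=[0,1]^d$. Let $G$ be a continuous centered Gaussian field on $\mathbb R^d$ with stationary increments and $G(0)=0$. Its variogram has the form
$$\gamma(h)=\operatorname{Var}G(h)=h^{\top}\Sigma h+\int|e^{ih\cdot\xi}-1|^2F(d\xi),$$
where $F$ is a symmetric measure on $\mathbb R^d\setminus\{0\}$. Let $U_1>U_2>\cdots$ be a Poisson process with intensity $e^{-u}du$, and let $G_j$ be independent copies of $G$. The storms and the Brown–Resnick field [11] are
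$$\varphi_j=U_j+G_j,\qquad X=\max_j\varphi_j-\gamma/2 .$$

**Assumption A.** For some $\alpha\in(0,2]$, $\gamma(h)=O(|h|^\alpha)$ as $h\to0$. Moreover, either $F$ has bounded support, or $F$ is not concentrated on the zero set of a nonzero polynomial.

The first condition makes the paths Hölder of every order $\beta<\alpha/2$. The second holds if $F$ has a nonzero absolutely continuous part. It also holds for every isotropic variogram, since a nonzero polynomial cannot vanish on infinitely many concentric spheres.

Let $P$ be the law of $D=\zeta+G$, where $\zeta$ is an independent standard normal variable. We use three standard facts.

**(F1)** Since $\mathbb E\exp(\sup_WG)<\infty$, only finitely many storms exceed a given level somewhere on $W$.

**(F2)** The intensity measure of the storms is equivalent to $P$. By the Mecke formula [13], a property of $P^{\otimes k}$-almost every $k$-tuple therefore holds almost surely for all $k$-tuples of distinct storms. More generally, some such $k$-tuple, together with the remaining storms, belongs to a set $E$ with positive probability if and only if $E$ has positive measure under the product of $P^{\otimes k}$ and the law of the storm process. Note that $P^{\otimes k}$ is invariant under orthogonal transformations of $\mathbb R^k$.

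**(F3)** Adding a Cameron–Martin function $h$ preserves null sets. If $h$ has norm one, then $D=D_0+\xi h$, with $\xi$ standard normal and independent of $D_0$.

## 2 Hitting Scenarios Given Order Statistics

### 2.1 Intuition and Basic Theory

Let $Y_1(t)\ge Y_2(t)\ge\cdots$ be the ordered values of the storms at $t$. The *gaps* are $\Delta_k=Y_k-Y_{k+1}$, with $\Delta_0=\infty$. Let $\mathbb D$ be the set of dyadic points of $W$. Almost surely no two storms agree at a point of $\mathbb D$.

The *hitting scenario* $\Pi$ is the partition of $\mathbb D$ according to the highest storm. By (F1) it has finitely many classes. Write $\nu_r$ for its conditional law given $Y_1,\dots,Y_r$ on $W$.

**Example 1.** Suppose that $\Delta_{k-1}$ and $\Delta_{k+1}$ are positive on a cube $Q$. By continuity, ranks $k$ and $k+1$ are held throughout $Q$ by two fixed storms $\varphi,\psi$, and $\Delta_k=|\varphi-\psi|$. Separating these storms amounts to recovering the sign of $\varphi-\psi$, up to one global reversal.

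A *track of depth $r$* is the restriction of a storm $\varphi$ to a connected component of $\{t\in W:\varphi(t)>Y_r(t)\}$. For $s,t\in\mathbb D$ and $k,l<r$, write $(s,k)\approx_r(t,l)$ if the values $Y_k(s)$ and $Y_l(t)$ lie on the same track. We call an object *determined* by some data if it is almost surely a measurable function of them.

**Theorem 1.** *Let $d\ge2$ and let Assumption A hold.*

*(i) For every $r\ge2$, the relation $\approx_r$, and hence every track of depth $r$, is determined by $Y_1,\dots,Y_r$ on $W$.*

*(ii) If $r>1+2d/\alpha$, these data determine a finite partition of $\mathbb D$ that refines $\Pi$. In particular, $\nu_r$ is almost surely finitely supported.*

*(iii) The sequence $(Y_k)_{k\ge1}$ on $W$ determines every storm on $W$. Put $\widehat G(s)=\mathbb E(G(s)\mid G|_W)$, $R=G-\widehat G$ and $\widehat\varphi_j=U_j+\widehat G_j$. For $s_1,\dots,s_p\in\mathbb R^d$, let $\Lambda$ be the distribution function of the Gaussian vector $(R(s_i))_{i\le p}$. Then*
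$$\mathbb P\big(X(s_i)\le x_i,\ i\le p\ \big|\ (Y_k|_W)_{k\ge1}\big)=\prod_{j\ge1}\Lambda\Big(\big(x_i+\gamma(s_i)/2-\widehat\varphi_j(s_i)\big)_{i\le p}\Big).\tag{1}$$

Formula (1) contains no sum over scenarios. For power variograms we can say exactly how many order statistics are needed.

**Theorem 2.** *Let $d\ge2$ and $\gamma(h)=\sigma^2|h|^\alpha$, with $\sigma>0$ and $0<\alpha<2$. Put $r_*=2d/\alpha$ and let $r\ge1$.*

*(i) If $r\ge r_*$, then $\nu_r$ is almost surely finitely supported.*

*(ii) If $r_*-1\le r<r_*$, then $\nu_r$ is almost surely purely atomic, and with positive probability it has infinitely many atoms.*

*(iii) If $r<r_*-1$, then with positive probability $\nu_r$ has a nonzero atomless part. This case always includes $r=1$.*

Both theorems depend on solving the problem in Example 1. A *box* is a subset of $W$ that is a product of closed intervals with dyadic endpoints; some of the intervals may be single points. The *nodal domains* of $f$ in a box $Q$ are the components of $Q\cap\{f\ne0\}$.

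**Theorem 3.** *Let $d\ge2$ and let Assumption A hold. There is a set of paths of $P$-probability one with the following properties, for every box $Q$ of dimension at least two.*

*(i) For every $\delta>0$, each path in the set has finitely many nodal domains in $Q$ of diameter greater than $\delta$.*

*(ii) If two paths $f,g$ in the set have the same zeros in $Q$, then $fg\ge0$ on $Q$ or $fg\le0$ on $Q$.*

The proofs are given in Section 4.

### 2.2 Tracing the Storms: Computational Efficiency

Suppose that $Y_1,\dots,Y_r$ are observed on the grid $\mathbb D_m=W\cap2^{-m}\mathbb Z^d$, which has $N$ sites. Two sites are *neighbours* if their sup-distance is $2^{-m}$. A *standard cube* of generation $i\ge1$ is a cube of side $2^{1-i}$ with vertices in $\mathbb D_i$. Every point of $W$ has arbitrarily small standard cubes as neighbourhoods in $W$.

Call the points of $\mathbb D_{\lfloor\log_2m\rfloor}$ *anchors*, and put
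$$\varepsilon=2^{-\sqrt m},\qquad a=m^{-3d-2}.$$
The algorithm builds a graph on $\mathbb D_m\times\{1,\dots,r-1\}$. Its use of two thresholds is modelled on hysteresis thresholding in edge detection [3].

**Algorithm I.**

1. Join $(s,k)$ to $(t,k)$ if $s,t$ are neighbours and $\Delta_{k-1}(s),\Delta_k(s)>\varepsilon$.
2. Take each $k\le r-2$ and each standard cube $Q$ of generation at most $\log_2m$ such that $\Delta_{k-1},\Delta_{k+1}>\varepsilon$ at all sites of $Q$.
   - Find the connected clusters of sites of $Q$ with $\Delta_k>\varepsilon$. Call a cluster a *peak* if it contains a site with $\Delta_k>a$.
   - Find the *valleys*, which are the connected clusters of sites of $Q$ lying in no peak.
   - If anchors $x,y$ lie in different peaks that border a common valley, join $(x,k)$ to $(y,k+1)$, and $(x,k+1)$ to $(y,k)$.
3. Return the connected components of the graph.

Each site lies in $O(\log m)$ of the cubes, and there are $O(m^d)$ anchors. The cost is therefore $O(rN(\log N)^c)$ operations, where $c$ depends only on $d$.

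**Theorem 4.** *Let $d\ge2$, let Assumption A hold, and fix $r\ge2$. Almost surely:*

*(i) for all large $m$, every component returned by Algorithm I lies on a single track of depth $r$;*

*(ii) whenever $(s,k)\approx_r(t,l)$, these two vertices lie in the same component for all large $m$.*

## 3 Examples

### 3.1 Planar models

For $d=2$, Theorem 2 gives the following table. The exponent $0.69$ is the one fitted to rainfall data in [7].

| $\alpha$ | Case (i): finite | Case (ii): countable | Case (iii): uncountable |
|---|---|---|---|
| $1.5$ | $r\ge3$ | $r=2$ | $r=1$ |
| $1$ | $r\ge4$ | $r=3$ | $r\le2$ |
| $0.69$ | $r\ge6$ | $r=5$ | $r\le4$ |

Theorems 1, 3 and 4 also cover the Matérn and powered exponential variograms, their geometrically anisotropic versions, and the Smith model, for which $F=0$.

### 3.2 The role of the assumptions

Let $G$ be Brownian motion on the line. By the strong Markov property, exchanging two storms after their first meeting in $[0,1]$ preserves their joint law. It also preserves all order statistics. Thus Theorem 1(iii) fails for $d=1$.

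The same exchange works for the planar field $G(t_1,t_2)=B(t_1)$, with $B$ a Brownian motion. Its spectral measure lies on a line, so the spectral condition in Assumption A cannot simply be dropped.

## 4 Proofs of Theorems 1–4

We prove Theorem 3 first, then Theorems 1 and 4, and finally Theorem 2. We use three facts from topology [10, 12].

**(T1)** If no connected subset of a compact set $Z$ meets both closed sets $S$ and $S'$, then $Z$ is the union of two disjoint compact sets containing $Z\cap S$ and $Z\cap S'$ respectively.

**(T2)** If a closed subset of a box separates two points, then one of its components does.

**(T3)** A finite union of compact sets containing no nondegenerate continuum is zero-dimensional. Removing it from a two-dimensional rectangle leaves a connected set.

### 4.1 Proof of Theorem 3

Define the *connection level*
$$\ell(f;O,S,S')=\sup\{\min_\pi f:\ \pi\text{ a path in }O\text{ from }S\text{ to }S'\}.$$
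Since $\ell(\zeta+G)=\zeta+\ell(G)$, we have for fixed $O,S,S'$
$$\mathbb P(|\ell(D;O,S,S')|\le\eta)\le\eta.\tag{2}$$

An *elementary subset* of a box $Q$ is its intersection with a finite union of open rectangles with dyadic vertices. A continuous function $f$ is *tame* if, for every box $Q$:

- **(a)** $\ell(\pm f;O,S,S')\ne0$ for all elementary $O\subset Q$ and all boxes $S,S'$;
- **(b)** for every $\delta>0$, only finitely many nodal domains in $Q$ have diameter greater than $\delta$.

Components of relatively open subsets of $Q$ are path connected. So if a connected subset of $O\cap\{f\ge0\}$ meets $S$ and $S'$, then $\ell\ge0$. Under (a) we get $\ell>0$, and hence
$$\text{some path in }O\cap\{f>0\}\text{ joins }S\text{ to }S'.\tag{3}$$
The same holds for $-f$.

**Lemma 1.** *Suppose that $F$ is not concentrated on the zero set of a nonzero polynomial. For each $n\ge1$ there is $c_n>0$ such that, for every $p\in W$, the Cameron–Martin space of $P$ contains a function $h$ of norm one with*
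$$c_n|t-p|^{2n}\le h(t)\le c_n^{-1}|t-p|^{2n}\qquad(|t-p|\le c_n).$$

*Proof.* The Cameron–Martin space contains the constants and the smooth functions $\int(e^{it\cdot\xi}-1)g(\xi)F(d\xi)$, where $g$ is bounded, Hermitian and compactly supported away from $0$. Let $V$ be their span.

We claim that every polynomial of degree at most $2n$ is the Taylor polynomial at $p$ of a member of $V$. Otherwise some nonzero real polynomial $q$ satisfies $q(\partial)h(p)=0$ for all $h\in V$. The constants give $q(0)=0$. The other functions then give $q(i\xi)=0$ for $F$-almost every $\xi$, a contradiction.

Surjectivity of the Taylor map on a finite-dimensional subspace is an open condition on $p$. By compactness, one finite-dimensional subspace of $V$ works for all $p\in W$, with uniformly bounded right inverses. It contains functions $|t-p|^{2n}+O(|t-p|^{2n+1})$ with uniform remainders, and with norms bounded above and away from zero. Normalize them. ∎

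The next lemma is the key step.

**Lemma 2.** *Under Assumption A, $D$ is almost surely tame.*

*Proof.* Property (a) follows from (2). If $F$ has bounded support, the paths are real analytic. Then (b) holds because a relatively compact semianalytic set has finitely many components [2]. So assume that Lemma 1 applies. By symmetry it suffices to treat positive domains.

Fix a box $Q$, a point $p\in Q$ and an integer $M\ge1$. For small $a>0$ and $0\le j\le2M$, put
$$n_j=(2M+2)^j,\qquad \rho_j=a^{1/(4n_j)},\qquad Q_j=Q\cap\{|t-p|\le\rho_j\}.$$
Let $E_j$ be the set of $f$ for which the component of $p$ in $Q_j\cap\{f>0\}$ reaches the sphere $|t-p|=\rho_j$, and $f\le a$ on this component. Then $E_{j+1}\subset E_j$. We show that, uniformly in $p$,
$$P(E_{j+1})\le Ca^{1/2}P(E_j)+Ca^M.\tag{4}$$

Take $h$ from Lemma 1 with $n=n_{j+1}$. For small $a$, we have $h\ge0$ on $Q_{j+1}$, $h\ge ca^{1/2}$ on the sphere of radius $\rho_{j+1}$, and $h\le Ca^{M+1}$ on $Q_j$. Write $D=D_0+\xi h$ and let
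$$I=\{s\in[-1/a,1/a]:D_0+sh\in E_{j+1}\}.$$

If $s<s'$ belong to $I$, the component for $s$ is contained in the component for $s'$. At a point where the former reaches the sphere,
$$a\ge D_0+s'h>(s'-s)ca^{1/2}.$$
Thus $I$ has diameter at most $Ca^{1/2}$. Since $I$ is independent of $\xi$,
$$P(E_{j+1})\le \mathbb P(|\xi|>1/a)+Ca^{1/2}\,\mathbb P(I\ne\emptyset,\ |\xi|\le1).$$

On the last event there is $f\in E_j$ with $|f-D|\le\eta:=Ca^M$ on $Q_j$. Let $\ell$ be the connection level of $D$ in $Q_j$ from $p$ to the sphere of radius $\rho_j$. Then $\ell\ge-\eta$. If $\ell>\eta$, then $D-\eta\in E_j$, because $D-\eta\le f$ on $Q_j$. The laws of $D-\eta$ and $D$ are within $\eta$ in total variation. Together with (2), this bounds the last probability by $P(E_j)+2\eta$, and proves (4).

Iterating (4) gives $P(E_{2M})\le Ca^M$. Let $\beta$ be a Hölder exponent of the paths and take $M>2d/\beta$. For $a=2^{-i}$, choose an $a^{2/\beta}$-net of $Q$ with $O(a^{-2d/\beta})$ points. By Borel–Cantelli, for all large $i$ the event $E_{2M}$ occurs at no point of the net.

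Suppose that infinitely many positive domains have diameter greater than $\delta$. By uniform continuity, only finitely many domains have supremum above a given positive number. So for arbitrarily large $i$, one of the large domains has supremum in $(a/2,a]$. By Hölder continuity it contains a point $p$ of the net. It reaches distance $\delta/2>\rho_{2M}$ from $p$, so $E_{2M}$ occurs at $p$. This is a contradiction. ∎

Call two distinct nodal domains in $Q$ *adjacent* if a connected set of zeros in $Q$ meets both their closures. This relation depends only on the zero set.

**Lemma 3.** *Let $f$ be tame and let $Q$ be a box of dimension at least two. Adjacent domains have opposite signs, and any two domains are linked by a finite chain of adjacent domains.*

*Proof.* If adjacent domains were both positive, a connected subset of $\{f\ge0\}$ would join dyadic points in them. By (3) they would coincide. Negative domains are treated in the same way.

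For $x,y\in Q\cap\{f\ne0\}$, let $n(x,y)$ be the number of domains that contain neither point and separate them. Such domains avoid fixed neighbourhoods of $x$ and $y$. Since removing a small cube does not disconnect $Q$, their diameters are bounded below. Hence $n(x,y)<\infty$. We use induction on this number. Let $x\in U$ and $y\in V$, where $U\ne V$ are domains.

Suppose first that $n(x,y)=0$ and that $U,V$ are not adjacent. Apply (T1) to the zero set $Z$ and the closures $\overline U,\overline V$. It splits $Z\cup U\cup V$ into two disjoint compact sets, containing $U$ and $V$ respectively. The points equidistant from these two sets separate $x$ from $y$. By (T2), a connected set of such points does so. This set lies in a third domain, contradicting $n(x,y)=0$. Thus $U,V$ are adjacent.

Now suppose that a domain $S$ separates $x$ from $y$, and take $z\in S$. Let $S'$ be a domain counted by $n(x,z)$. We show that it is counted by $n(x,y)$.

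First, $y\notin S'$. To see this, follow the segment from $x$ to $z$ until it first meets $\overline S\cup\overline{S'}$. The endpoint cannot lie in $\overline S$, since $x$ would then be connected to $z$ outside $S'$. So it lies in $\overline{S'}$, and $x$ is connected to every point of $S'$ outside $S$.

Second, a connected subset of $Q\setminus S'$ containing $x$ and $y$ would meet $S$. Its union with $S$ would connect $x$ to $z$ outside $S'$, which is impossible.

Since $S$ is not counted by $n(x,z)$, we get $n(x,z)<n(x,y)$. Likewise $n(z,y)<n(x,y)$, which completes the induction. ∎

*Proof of Theorem 3.* Take the set of tame paths. Part (i) is property (b). Two tame paths with the same zeros in $Q$ have the same domains and the same adjacency relation, so (ii) follows from Lemma 3. ∎

### 4.2 Proof of Theorem 1

By (F2) and Lemma 2, all differences of distinct storms are almost surely tame. We next show that points where three storms meet can be avoided.

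**Lemma 4.** *Almost surely the following holds. Let $T$ be a finite union of sets $\{\varphi=\psi=\chi\}$, each formed from three distinct storms. If $O$ is connected and open in $W$, then any two dyadic points of $O$ are joined by a path in $O\setminus T$.*

*Proof.* Let $f$ be tame and let $Q$ be a two-dimensional box. Suppose that the zero set of $f$ contains $m$ disjoint continua crossing $Q$ between two given opposite sides. Surround them by disjoint connected elementary subsets of $Q$. By (3), each of these contains a positive and a negative crossing arc.

The $2m$ arcs are disjoint and linearly ordered, and each separates the earlier arcs from the later ones. The two arcs in one elementary set are consecutive, since that set is connected. So the sign changes at least $m$ times along the order, and there are at least $m$ crossing domains. By (b), $m$ is bounded.

For three storms with law $P^{\otimes3}$, the fields
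$$D_1=(\varphi-\psi)/\sqrt2,\qquad D_2=(\varphi+\psi-2\chi)/\sqrt6$$
are independent with law $P$. Write $D_2=\zeta'+G'$. The sets $\{D_1=0,\ G'=-z\}$, $z\in\mathbb R$, are disjoint, so only finitely many contain a continuum crossing $Q$. Almost surely $\zeta'$ is not one of these values of $z$.

By (T1), a nondegenerate continuum in a two-dimensional box contains a continuum crossing some two-dimensional box. Hence $\{\varphi=\psi=\chi\}$ contains no nondegenerate continuum in any such box. By (T3), $Q\setminus T$ is connected, and so path connected, for every two-dimensional box $Q$.

Finally, two dyadic points of $O$ are linked by a finite chain of two-dimensional boxes in $O$, in which consecutive boxes share a dyadic point. Dyadic points do not belong to $T$. ∎

**Lemma 5.** *Almost surely the following holds. Let $\varphi$ be a storm with $\varphi>Y_{q+1}$ on a connected set $O$ that is open in $W$. Any two dyadic points of $O$ are linked by a finite sequence of dyadic points in which consecutive points lie in a standard cube $Q\subset O$ of one of two kinds:*

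1. *for some $k\le q$, we have $\Delta_{k-1},\Delta_k>0$ and $\varphi=Y_k$ on $Q$;*
2. *for some $k\le q-1$, we have $\Delta_{k-1},\Delta_{k+1}>0$ on $Q$, and $\varphi$ is one of the two storms holding ranks $k,k+1$.*

*Proof.* Only finitely many storms meet $\varphi$ on $W$. Lemma 4 gives a path in $O$ at each point of which $\varphi$ agrees with at most one other storm. Each point of the path has a neighbourhood of one of the two kinds. Take a finite chain of these neighbourhoods with overlapping interiors, and choose dyadic points in the overlaps. ∎

Now consider two copies of the storm process on one probability space, and mark the second by primes.

**Lemma 6.** *Almost surely the following holds. In the setting of Lemma 5, suppose that $\Delta_i$ and $\Delta_i'$ have the same zeros in $O$ for all $i\le q$. If $\varphi$ has ranks $k,l$ at dyadic points $s,t\in O$, then $(s,k)\approx'_{q+1}(t,l)$.*

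*Proof.* It suffices to treat one cube from Lemma 5. On a cube of the first kind, the rank in question is held by a single storm of the second copy, and this storm exceeds $Y'_{q+1}$.

On a cube of the second kind, the two ranks are held by storms $\varphi,\psi$ in the first copy and by storms $\varphi',\psi'>Y'_{q+1}$ in the second. The differences $\varphi-\psi$ and $\varphi'-\psi'$ have the same zeros. By Theorem 3 they have the same signs, after possibly interchanging the names $\varphi',\psi'$. Thus $\varphi'$ has the same rank as $\varphi$ at every dyadic point of the cube. ∎

*Proof of Theorem 1.* (i) Take two copies that share $Y_1,\dots,Y_r$ on $W$ and are conditionally independent given these data. Lemma 6 with $q=r-1$, applied in both directions, shows that $\approx_r$ and $\approx_r'$ agree. So the conditional law of $\approx_r$ is a point mass.

(ii) Choose $\beta<\alpha/2$ with $(r-1)\beta>d$. The image of $W$ under a $\beta$-Hölder map into $\mathbb R^{r-1}$ has Lebesgue measure zero. Integrating over the additive constants of the storms shows that no $r$ storms meet at one point. Thus $Y_1>Y_r$ on $W$.

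For each storm, the compact set $\{\varphi=Y_1\}$ is therefore covered by finitely many components of $\{\varphi>Y_r\}$. Only finitely many of these compact sets are nonempty. So the relation $(s,1)\approx_r(t,1)$ has finitely many classes, and it refines $\Pi$.

(iii) By (F1), each storm exceeds $Y_r$ throughout $W$ when $r$ is large, and is then a single track. By (i), conditioning on all the order statistics is the same as conditioning on all $U_j$ and $G_j|_W$. The residuals $G_j-\widehat G_j$ are independent copies of $R$, independent of these data. This gives (1). ∎

### 4.3 Proof of Theorem 4

Only finitely many storms reach $Y_r$ on $W$. By Hölder continuity, these storms and the observed gaps oscillate by $o(\varepsilon)$ over a cell of $\mathbb D_m$. With $m'=\lceil m^{1/4}\rceil$, they oscillate by $o(a)$ over a cell of $\mathbb D_{m'}$. Also $\varepsilon=o(a)$.

Let $f$ be the difference of two such storms. By (2), (F2) and Borel–Cantelli, for all large $m$ and all cubes $Q$ used by the algorithm,
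$$|\ell(\pm f;Q,x,y)|>2a\quad\text{for all anchors }x,y\in Q,\tag{5}$$
$$|\ell(\pm f;Q,x,y)|>2\varepsilon\quad\text{for all }x,y\in Q\cap\mathbb D_{m'}.\tag{6}$$
Indeed, the failure probabilities are $O(m^{3d}a)$ and $O(m^d2^{2dm'}\varepsilon)$, and both are summable. We also use the fact that the sites nearest to the points of a connected set form a connected set of sites.

(i) For an edge from Step 1, both gaps stay positive along the segment between the sites. The edge therefore stays on one track.

In Step 2, ranks $k,k+1$ are held on $Q$ by two storms above $Y_r$, and $\Delta_k=|f|$ for their difference $f$. The sign of $f$ is constant on each peak. Suppose that the rule is applied to anchors $x,y$ of the same sign, say positive. Passing through their peaks and the common valley gives $\ell(f;Q,x,y)\ge-2a$. Since the peaks are different, $\ell(f;Q,x,y)\le2\varepsilon$. This contradicts (5). So the signs are opposite and the new edges are correct.

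(ii) Apply Lemma 5 with $q=r-1$. For large $m$, Step 1 handles cubes of the first kind. On a cube of the second kind, it handles two dyadic points in the same nodal domain of $f$. By Lemma 3 it remains to treat dyadic points $x,y$ in adjacent domains $U,V$. For large $m$ these points are anchors lying in different peaks.

A peak meeting $U$ is contained in $U$. It has a site with $|f|>a$, and so it contains a point $p$ of $\mathbb D_{m'}$. Taking the sign that makes $f$ positive on $U$, the connection level from $x$ to $p$ is positive. By (6) it exceeds $2\varepsilon$, so this peak is the peak of $x$. Similarly, the only peak meeting $V$ is that of $y$.

Let $K$ be a connected set of zeros meeting $\overline U$ and $\overline V$. The sites nearest to $\overline U\cup K\cup\overline V$ contain a chain of neighbours from $x$ to $y$. Any of these sites with $|f|>\varepsilon$ lies in $U$ or $V$, so the chain meets no third peak. Between its last visit to the peak of $x$ and its next visit to the peak of $y$, it stays in one valley. Thus Step 2 adds the required edges. ∎

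### 4.4 Proof of Theorem 2

Dividing the storms by $\sigma$ preserves (F1) and (F2), so take $\sigma=1$. Put $H=\alpha/2$, so that $r_*=d/H$.

We recall two facts about a vector of $p$ independent copies of $G$. If $pH<d$, its occupation measure on a cube is almost surely absolutely continuous [9], so its range has positive measure. If $pH\ge d$, it almost surely misses any given nonzero point; the critical case is in [18] and [5]. Integrating over the additive constants shows that, for every cube $Q$ and $k\ge2$,
$$k\text{ storms meet in the interior of }Q\text{ with positive probability}\iff(k-1)H<d.\tag{7}$$
When $(k-1)H\ge d$, almost surely no $k$ storms meet anywhere in $W$.

We also use a standard decomposition by scale. Let $\theta\ge0$ be smooth, radial, nonzero and supported in the unit ball. Let $\omega$ be white noise on $\mathbb R^d\times(0,\infty)$. With $\theta$ suitably normalized,
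$$G(t)=\iint s^{H-(d+1)/2}\big[\theta((t-x)/s)-\theta(-x/s)\big]\,\omega(dx\,ds).$$
Let $G_{>1}$ be the smooth part coming from $s>1$, and put
$$Z_\rho(t)=\iint_{s\le\rho}s^{H-(d+1)/2}\,\theta((t-x)/s)\,\omega(dx\,ds).$$

The law of $\zeta+G_{>1}+Z_1$ is equivalent to $P$, so we may use it for the storms in (F2). For $\rho=2^{-n}$, write this field as $m_n+Z_\rho$. The function $m_n$ is smooth and independent of $Z_\rho$.

The field $\rho^{-H}Z_\rho(\rho\,\cdot)$ has the law of $Z_1$. The spectral density of $Z_1$ is a constant multiple of
$$\int_0^1s^{2H+d-1}|\widehat\theta(s\xi)|^2ds\ \ge\ c(1+|\xi|)^{-d-2H}.$$
Consequently, adding to $Z_1$ a smooth function $h$ supported in a fixed ball is achieved by shifting the noise by a function of $L^2$ norm at most $C\|h\|_{C^{d+2}}$.

In particular, on $W$ the law $P$ is equivalent to the law of $Z_\rho$ for every $\rho=2^{-n}$. Restrictions of $Z_\rho$ to sets more than $2\rho$ apart are independent. Hence:

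**(S)** Under $P$, the joint law of the restrictions to finitely many disjoint compact subsets of $W$ is equivalent to the product of their laws.

Take $k$ independent fields $\varphi^i=m_n^i+Z^i_\rho$ of this form. Let $\mathcal F_n$ be generated by their constants and their noises at scales above $\rho=2^{-n}$. Let $\mathsf P$ be the law of $k$ independent white noises on $\mathbb R^d\times(0,1]$. The next two lemmas are proved in the Appendix.

**Lemma 7.** *Fix a cube $Q\subset W$. There are events $A_n\in\mathcal F_n$ which almost surely occur infinitely often if $\varphi^1,\dots,\varphi^k$ meet in the interior of $Q$. On $A_n$ there are $\mathcal F_n$-measurable $t_n\in\mathbb D$ and $c_n\in\mathbb R$, with the ball $B(t_n,6\rho)$ contained in $Q$, such that*
$$\varphi^i(t_n+\rho u)=c_n+\rho^HZ_1^i(\omega_n)(u)\qquad(|u|\le5,\ i\le k).\tag{8}$$
*Here $\omega_n$ is the noise at scales below $\rho$, recentered at $t_n$, rescaled to unit scale, and shifted by an $\mathcal F_n$-measurable function. For a constant $C$ and every event $B$ of the noise, on $A_n$,*
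$$\mathsf P(B)\le C\,\mathbb P(\omega_n\in B\mid\mathcal F_n)^{1/2}.\tag{9}$$
*In particular, if $\mathsf P(B)>0$, then almost surely on the meeting event, $A_n\cap\{\omega_n\in B\}$ occurs infinitely often.*

**Lemma 8.** *For each cube $Q\subset W$ there is a Borel set of functions on $Q$ that contains almost every storm, but contains $\max(\varphi,\psi)$ for almost no pair of storms that meet in the interior of $Q$.*

Take two copies of the storm process that share $Y_1,\dots,Y_r$ on $W$ and are conditionally independent given these data.

**Lemma 9.** *Almost surely, $\Delta_r$ and $\Delta_r'$ have the same zeros in $W$.*

*Proof.* Suppose that $\Delta_r(t)=0$, while $\Delta_r'>0$ on a standard cube $Q$ containing $t$. In the first copy, the set of the $r$ highest storms is not the same at all interior dyadic points of $Q$. Otherwise the difference between one of these storms and some other storm would have minimum zero on $Q$, contrary to (a).

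Join two such dyadic points, with different sets, by a path in the interior of $Q$. By Lemma 4 the path can avoid all triple meetings of the storms that reach $Y_r$. At some point of the path $\Delta_r=0$, and there $\Delta_{r-1},\Delta_{r+1}>0$.

On a small standard cube around that point, $Y_r$ is the maximum of two storms that meet. On the same cube $\Delta'_{r-1},\Delta'_r>0$, so $Y'_r$ is a single storm. Since $Y_r=Y'_r$, this contradicts Lemma 8. ∎

*Proof of (i).* By Lemma 9, and Lemma 6 with $q=r$, the relation $\approx_{r+1}$ is determined by $Y_1,\dots,Y_r$. Since $rH\ge d$, no $r+1$ storms meet, and so $Y_1>Y_{r+1}$ on $W$. As in Theorem 1(ii), the relation $(s,1)\approx_{r+1}(t,1)$ is a finite partition refining $\Pi$.

*Proof of (ii): atomicity.* Since $(r+1)H\ge d$, no $r+2$ storms meet in either copy. Fix $t\in W$, and let $q\le r+1$ be the first index with $\Delta_q(t)>0$. By Lemma 9 this index is the same in both copies.

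On a small connected neighbourhood of $t$, both $\Delta_q$ and $\Delta'_q$ are positive. Thus Lemma 6 applies there to each of the $q$ highest storms, in both directions. It follows that $\Pi$ and $\Pi'$ agree near $t$.

By compactness, $W$ is covered by finitely many standard cubes on each of which $\Pi'=\Pi$. Given $\Pi$, there are countably many such covers, and finitely many ways to join the local classes for each cover. So $\Pi'$ belongs to a countable set depending only on $\Pi$. By conditional independence, $\nu_r$ is purely atomic.

*Proof of (ii): infinitely many atoms.* Since $rH<d$, (7) and (F2) show that, with positive probability, some $r+1$ storms exceed all the others on $W$ and meet in its interior. Call the first of them $\varphi$.

Apply Lemma 7 to the event that $Z^1_1$ is strictly highest at $0$ and strictly lowest on the unit sphere. Smooth shifts show that this event has positive probability. We obtain arbitrarily small balls with $\varphi>Y_2$ at the center and $\varphi<Y_r$ on the boundary. Thus the following event $\mathcal I$ has positive probability: for some storm $\varphi$, infinitely many components of the compact set $\{\varphi\ge Y_r\}$ meet $\{\varphi>Y_2\}$.

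Fix $M$. Let $\mathcal N$ be the set of data for which $\nu_r$ gives no mass to partitions with at least $M$ classes. By definition,
$$\mathbb P(\text{data}\in\mathcal N,\ \Pi\text{ has at least }M\text{ classes})=0.\tag{10}$$

Suppose that $\mathbb P(\mathcal I,\ \text{data}\in\mathcal N)>0$. On this event, use (T1) to split $\{\varphi\ge Y_r\}$ into $M$ disjoint compact sets, each meeting $\{\varphi>Y_2\}$. Enlarge them to disjoint neighbourhoods $K_1,\dots,K_M$ in $W$ that are finite unions of standard cubes. By countability we may fix these neighbourhoods and retain positive probability.

Let $Y_k^0$ denote the order statistics of the storms other than $\varphi$. The restrictions $f_i=\varphi|_{K_i}$ have three properties:

- $f_i<Y_r^0$ on the boundary of $K_i$ in $W$;
- $f_i>Y_1^0$ somewhere;
- adding the value $f_i$ on each $K_i$ to the other storms gives data in $\mathcal N$.

By (F2) and (S), the same properties hold with positive measure when $f_i=\psi_i|_{K_i}$ for $M$ independent storms $\psi_i$.

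Let $g_i$ be smooth, zero on $K_i$ and positive elsewhere. By the first property and compactness, $\psi_i-ng_i<Y_r^0$ on $W\setminus K_i$ for all large $n$. Such shifts preserve null sets. So we may also require $\psi_i<Y_r^0$ on $W\setminus K_i$ and keep positive measure.

The resulting configurations have data in $\mathcal N$ and at least $M$ classes. By (F2), this contradicts (10). Hence, almost surely on $\mathcal I$, the number of classes is unbounded under $\nu_r$. Since this number is almost surely finite, $\nu_r$ has infinitely many atoms on $\mathcal I$.

*Proof of (iii).* Put $k=r+2$ and $Q=[1/2,1]^d$. Let $\mathcal T$ be the event that some $k$ storms exceed all the others on $W$, meet in the interior of $Q$, and have their first member strictly highest at $0$. Since $(k-1)H<d$, we have $\mathbb P(\mathcal T)>0$. We show that, almost surely on $\mathcal T$, $\Pi$ is not an atom of $\nu_r$.

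The atoms can be listed measurably. So if the claim fails, there is a measurable function $\pi$ of the data with $\mathbb P(\mathcal T,\ \Pi=\pi)>0$. By (F2) we can fix the other storms so that the following event $E$ has positive probability: $\varphi^1,\dots,\varphi^k$ have the properties defining $\mathcal T$, and $\Pi=\pi$.

Let $J$ exchange the first two noises on $\{|x|\le3\}\times(0,1]$. It preserves $\mathsf P$. It exchanges $Z_1^1$ and $Z_1^2$ on $|u|\le2$, and changes nothing on $|u|\ge4$. Let $B$ be the event that:

- $Z_1^1$ is strictly highest at $0$;
- on $2\le|u|\le4$, the first two fields lie below the remaining $r$, both before and after applying $J$.

The remaining fields are independent of the first two and admit arbitrary smooth shifts on this ball, so $\mathsf P(B)>0$.

By martingale convergence, $\mathbb P(E^c\mid\mathcal F_n)\to0$ almost surely on $E$. By Lemma 7, we can fix $n$ and a value of the conditioning variables for which $A_n$ holds and this probability is as small as we wish. Regard $E$ as a set of values of $\omega_n$. By (9) we can arrange $\mathsf P(E^c)<\mathsf P(B)/2$. Then $B\cap E\cap J^{-1}E$ has positive measure.

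Take a typical point of this set, and compare the configurations given by $\omega_n$ and $J\omega_n$. They agree outside $B(t_n,4\rho)$. By (8) and the definition of $B$, their $r$ largest values also agree inside it. Both belong to $E$, so they have the same hitting scenario. But $t_n$ and $0$ have the same highest storm in the first configuration, and different highest storms in the second. This contradiction proves (iii).

Finally, $r_*>2$ because $\alpha<2\le d$. So $r=1$ always falls under (iii). ∎

## Appendix. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Put $q=d+2$ and $\Xi_j=m_j-m_{j-1}$, a vector of $k$ smooth fields. For $t\in W$, let $t^{(j)}$ be obtained by rounding its coordinates down to multiples of $2^{-j}$. Let $M_j(t)$ be the $C^q$ norm of
$$u\mapsto2^{jH}\,\Xi_j(t^{(j)}+2^{-j}u)\qquad\text{on }|u|\le6+2\sqrt d .$$

For fixed $t$ these variables are independent and identically distributed, with exponential moments. The first $n$ of them depend on $t$ only through $t^{(n)}$, which takes $O(2^{dn})$ values. A Chernoff bound and Borel–Cantelli give a constant $K_0$ such that, almost surely, for all large $n$,
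$$\sum_{j\le n}M_j(t)\le K_0n\qquad\text{for all }t\in W.\tag{11}$$

Suppose that all the fields take the value $c$ at an interior point $t$ of $Q$. Then $m_n^i(t)-c=-\sum_{j>n}\Xi_j^i(t)$. Hence the $C^q$ norm of $\rho^{-H}(m_n^i(t^{(n)}+\rho u)-c)$ on $|u|\le6$ is at most
$$o(1)+C\sum_{j\le n}2^{-(n-j)(1-H)}M_j(t)+\sum_{j>n}2^{-(j-n)H}M_j(t).$$
By (11), the Cesàro averages of this expression in $n$ are eventually bounded by a deterministic constant. So the expression is below a deterministic constant $K$ infinitely often.

Let $A_n$ be the event that some $t_n\in\mathbb D_n$ satisfies $B(t_n,6\rho)\subset Q$ and that, with $c_n=m^1_n(t_n)$, all the functions $\rho^{-H}(m_n^i(t_n+\rho u)-c_n)$ have $C^q$ norm at most $2K$ on $|u|\le6$. Choose the first such point in lexicographic order. We have shown that $A_n$ occurs infinitely often on the meeting event.

Multiply these functions by a fixed smooth cutoff, equal to one on $|u|\le5$ and supported in $|u|<6$. Adding the results to $Z_1$ corresponds to a shift of the noise with bounded norm. This defines $\omega_n$ and gives (8). The Cameron–Martin formula and the Cauchy–Schwarz inequality give (9).

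For the last assertion, put $B_j=A_j\cap\{\omega_j\in B\}$. By (9), for $n\ge l$,
$$\mathbb P\Big(\bigcup_{j\ge l}B_j\ \Big|\ \mathcal F_n\Big)\ge C^{-2}\,\mathsf P(B)^2\,\mathbf 1_{A_n}.$$
As $n\to\infty$ the left side converges to the indicator of the union. So the union occurs, for every $l$, whenever $A_n$ occurs infinitely often. ∎

*Proof of Lemma 8.* The proof has four steps.

**Step 1: the statistic.** Fix a unit vector $e$, and let $\rho$ tend to zero through powers of $2$. Put
$$\nabla_\rho f(x)=\rho^{-H}\big(f(x+\rho e)-2f(x)+f(x-\rho e)\big),$$
and let $Q_\rho=\{x:x\pm\rho e\in Q\}$. The variance of $\nabla_\rho G(x)$ is $v=4-2^{2H}$. By Taylor expansion of the variogram, its correlation with $\nabla_\rho G(x')$ is $O((1+|x-x'|/\rho)^{2H-4})$. Since $d\ge2$ and $H<1$, the integral of this bound over $Q\times Q$ is $O(\rho^2)$.

By Gebelein's inequality, the covariance of two functions of jointly normal variables, each bounded by one, is at most the absolute correlation of those variables. Thus
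$$\operatorname{Var}\int_{Q_\rho}g_x(\nabla_\rho G(x))\,dx\le C\rho^2\qquad\text{whenever }|g_x|\le1.\tag{12}$$

For a number $\lambda$ chosen in Step 3, define
$$T_\rho(f)=\int_{Q_\rho}\big(\cos(\sqrt2\lambda\nabla_\rho f)-e^{-\lambda^2v}\big)\,dx .$$
Our Borel set is $\{f:T_\rho(f)=o(\rho^H)\}$. By (12) and Borel–Cantelli it contains almost every storm.

For two storms, $\max(\varphi,\psi)=(S+|D|)/\sqrt2$, where $S$ and $D$ are independent with law $P$. Apply (12) to $S$ conditionally on $D$, and then to $D$. Almost surely,
$$T_\rho(\max(\varphi,\psi))=e^{-\lambda^2v/2}\,V_\rho(D)+o(\rho^H),\tag{13}$$
where
$$V_\rho(D)=\int_{Q_\rho}\big(\cos(\lambda\nabla_\rho|D|)-\cos(\lambda\nabla_\rho D)\big)\,dx .$$

**Step 2: its limit.** Let $\mathbb M$ be the law of $z+G$ when $z$ has Lebesgue measure. It is equivalent to $P$. Define the local time
$$L(D)=\liminf_{\eta\downarrow0}\,(2\eta)^{-1}\operatorname{Leb}\{x\in Q:|D(x)|<\eta\}.$$
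Since $G$ has an occupation density, the occupation formula gives, for bounded measurable $\Gamma$,
$$\int\Gamma L\,d\mathbb M=\int_Q\mathbb E\,\Gamma(G-G(x))\,dx.\tag{14}$$

For $y=(y_-,y_0,y_+)$, write $\nabla y=y_+-2y_0+y_-$ and $\Psi(y)=\cos(\lambda\nabla|y|)-\cos(\lambda\nabla y)$, where $|y|$ is taken coordinatewise. The function $\Psi$ vanishes unless the coordinates have mixed signs. Put
$$b=(G(-e),0,G(e)),\qquad\kappa(\lambda)=\mathbb E\int\Psi(z+b)\,dz .$$
We claim that $\rho^{-H}V_\rho\to\kappa(\lambda)L$ weakly in $L^2(\mathbb M)$.

To prove boundedness, let $M_x=\max_\pm|G(x\pm\rho e)-G(x)|$. The integrand of $V_\rho$ vanishes unless $|D(x)|\le M_x$. Integrating over $z$ gives
$$\int V_\rho^2\,d\mathbb M\le8\iint_{Q\times Q}\mathbb E\big[M_x;\ |G(x)-G(x')|\le M_x+M_{x'}\big]\,dx\,dx'.$$

The expectation is at most $C\rho^{2H}|x-x'|^{-H}$. When $|x-x'|/\rho$ is bounded, this follows from $\mathbb EM_x\le C\rho^H$. When the ratio is large, the four small increments are uniformly nondegenerate after normalization, and their correlations with $G(x)-G(x')$ are small. Given these increments, $G(x)-G(x')$ therefore has variance at least $|x-x'|^{2H}/2$, and the bound follows from its conditional density. Hence $\rho^{-H}V_\rho$ is bounded in $L^2(\mathbb M)$.

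Let $\Gamma$ be a bounded continuous function of finitely many values of $D$ that vanishes for large $|D(0)|$. A change of variable gives
$$\int\Gamma\rho^{-H}V_\rho\,d\mathbb M=\int_{Q_\rho}\mathbb E\int\Gamma\big(G-G(x)+\rho^Hz\big)\,\Psi(z+b_{x,\rho})\,dz\,dx,$$
where $b_{x,\rho}=\rho^{-H}(G(x-\rho e)-G(x),\,0,\,G(x+\rho e)-G(x))$.

This vector has the law of $b$, and its covariance with any fixed value of $G$ tends to zero. Also $\int|\Psi(z+b)|\,dz\le4\max_i|b_i|$. So the right side converges to $\kappa(\lambda)$ times (14). These test functions identify every weak limit point, which proves the claim.

**Step 3: the choice of $\lambda$.** Restrict $dz\otimes\mathbb P$ to the event that $z+b$ has mixed signs. Let $\mu_1$ and $\mu_2$ be the images of this finite measure under $\big|\nabla|z+b|\big|$ and $|\nabla b|$. The function $\kappa$ is the cosine transform of $\mu_1-\mu_2$. We show that $\mu_1\ne\mu_2$.

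Use the identities
$$(\nabla y)^2=2(y_+-y_0)^2+2(y_0-y_-)^2-(y_+-y_-)^2,$$
$$\int\big[(u-w)^2-(|z+u|-|z+w|)^2\big]\,dz=\tfrac23|u-w|^3 .$$
They show that the second moments of $\mu_2$ and $\mu_1$ differ by $\frac23(4-2^{3H})\mathbb E|\zeta|^3$. This is nonzero unless $H=2/3$.

For $H=2/3$, compare tails. We have $\mu_2(x,\infty)=O(e^{-x^2/4})$, because $v=4-2^{4/3}<2$. On the other hand, let $x\ge2$, and suppose that
$$0<z<1,\qquad |b_++b_-|<1,\qquad b_+-b_->x+2.$$
Then $\nabla|z+b|=b_+-b_--2z>x$. The variables $b_++b_-$ and $b_+-b_-$ are independent, and the second has variance $2^{4/3}>2$. So $\mu_1$ has the heavier tail.

In either case we can fix $\lambda$ with $\kappa(\lambda)\ne0$.

**Step 4: conclusion.** The weak limit in Step 2 vanishes almost everywhere on the set where $V_\rho=o(\rho^H)$. By (13), $L(D)=0$ for almost every pair whose maximum belongs to our Borel set. It remains to show that $L(D)>0$ for almost every pair that meets in the interior of $Q$.

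Let $B$ be the event that $Z^1_1-Z^2_1$ has positive local time at zero on the unit ball. The increments of this field have variance comparable to $|s-t|^{2H}$ there, so it has an occupation density [9]. Its local time is therefore positive at a set of levels of positive measure. Adding a constant on the ball preserves null sets, so $\mathsf P(B)>0$.

By Lemma 7 with $k=2$, almost surely on the meeting event, $\varphi-\psi$ has positive local time at zero on some ball inside $Q$. Hence $L(D)>0$. ∎
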